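\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\K}{\mathcal K}
\newcommand{\dd}{\,\mathrm d}

\title{Fixed-Time Nonlinear Optimal Guidance with an Inexact Command}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum-effort command for hitting a stationary target at a fixed time is commonly stored in a neural network. This paper asks whether the closed loop still hits on time when the command is inexact. We use planar constant-speed kinematics and continuous-time feedback, without lag or acceleration limits. First, if the network is continuously differentiable and has the usual inputs, then, however it is trained, almost every initial state leads to a mistimed impact, to chattering, or to infinite effort. Second, one new input and one explicit output factor turn the optimal command into a continuous function on a compact set. Any continuous approximation of that function with a small enough uniform error $\varepsilon$ hits exactly on time from every feasible state, with a continuous acceleration and at most $1/(1-8\varepsilon^2)$ times the minimum effort. Finally, we multiply the exact command by a gain $k>0$. The impact is always on time, but the acceleration is bounded for $2/3\le k<k_+$ and unbounded for $k<2/3$ or $k>k_+$. For $k<k_-$, every trajectory uses up its spare time before impact. Both thresholds are given by elementary functions; numerically, $k_-\approx0.930$ and $k_+\approx1.527$.
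\end{abstract}

\section{Introduction}\label{SE:intro}

Controlling the impact time is a basic requirement when several interceptors must arrive together. Jeon, Lee, and Tahk \cite{Jeon} met it by adding a bias to Proportional Navigation (PN). Laws for the nonlinear kinematics were later obtained from a varying navigation gain by Cho and Kim \cite{Cho}, from a Lyapunov function by Saleem and Ratnoo \cite{Saleem}, and from circular arcs by Tsalik and Shima \cite{Tsalik}. These laws are not designed to minimize the effort of the nonlinear engagement.

Merkulov, Weiss, and Shima \cite{Merkulov} minimized the effort under a quadratic approximation of the kinematics. Wang, Chen, Wang, and Li \cite{Wang} treated the exact kinematics, and called the result Fixed-Time Nonlinear Optimal Guidance (FTNOG). They sampled the command along extremals, trained a feedforward network on the samples, and extended it to all states by a reflection and a scaling. The same scheme now covers impact-angle constraints \cite{Wu}, field-of-view constraints \cite{Lu}, and moving targets \cite{HWang}.

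The support for the network in \cite{Wang,Wu,Lu} consists of simulations and the universal approximation theorem \cite{Hornik}. That theorem gives uniform approximation of continuous functions on compact sets. The FTNOG command, however, is unbounded in every neighborhood of the straight collision course, and every optimal trajectory approaches that course. It is therefore not clear what a small error in the command does in closed loop.

The closest work on this issue concerns regulation. Nakamura-Zimmerer, Gong, and Kang \cite{NGK} observed that accurate networks may fail to stabilize an equilibrium. They obtained local stability, together with universal approximation on compact sets, by building the linear quadratic regulator into the network. This remedy is not available here, because the scaled kinematics has an unstable mode that its linearization cannot control. Boundary conditions have also been built into networks that output whole trajectories \cite{ZWang}, which is a different task from controlling the flow of a feedback law. As for gain errors, optimal regulators are known to tolerate every gain in $(1/2,\infty)$ \cite{Glad}. We know of no closed-loop theorem for an inexact FTNOG command.

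The current paper gives three. Theorem \ref{TH:smooth} shows that a smooth network used as in \cite{Wang} almost never achieves an on-time impact with finite effort and without chattering. Theorem \ref{TH:exact} repairs this with one more input and an output factor. A single sufficiently accurate network then meets the terminal constraint exactly, and it is near-optimal in the relative sense on the whole unbounded set of feasible states. Theorem \ref{TH:gain} finds the gain margins of the exact law. They are narrower than the regulator result suggests: a loss of slightly more than $7\%$ drives every trajectory into the singularity of the law before impact, and an excess of $53\%$ makes the acceleration unbounded.

Several ideas are borrowed. An uncontrollable unstable mode is a classical obstruction to smooth stabilization \cite{Brockett}, and nonsmooth homogeneous feedback \cite{Kawski} and singular coordinates \cite{Astolfi} are classical ways around such obstructions. We use the center-stable manifold as in \cite{Lee}. The two limits in Lemma \ref{LE:limits} correspond to the quadratic regime of \cite{Merkulov} and to the boundary layer of a straightened elastica \cite{Miura}.

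Section \ref{SE:problem} states the problem, and Section \ref{SE:char} describes the singularity of the optimal command. Section \ref{SE:loop} contains the three theorems. Section \ref{SE:num} evaluates the thresholds, and Section \ref{SE:concl} concludes.

\section{Problem Formulation}\label{SE:problem}

The target is at the origin and the speed is normalized to one, so that
\[
\dot x=\cos\theta,\qquad \dot y=\sin\theta,\qquad \dot\theta=u .
\]
The Optimal Control Problem (OCP) of \cite{Wang} is to reach the origin at a given time $t_f$, with free final heading, while minimizing $J=\frac12\int_0^{t_f}u^2\dd t$. Let $\tau=t_f-t$ be the time-to-go. The range $r$ and the look angle $\sigma$ are defined by $z=g+ih=re^{i\sigma}=-(x+iy)e^{-i\theta}$. Then
\begin{equation}\label{EQ:kin}
\dot g=-1+uh,\qquad \dot h=-ug,\qquad \dot r=-\cos\sigma,\qquad \dot\sigma=\frac{\sin\sigma}{r}-u .
\end{equation}
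By reflection it suffices to consider $\sigma\in[0,\pi]$.

We call $E=\tau-r$ the \emph{reserve}. It satisfies $\dot E=-(1-\cos\sigma)$, so it can only be spent. A state with $0<r<\tau$ is called \emph{feasible}. If $E=0$, the target can be reached on time only when $\sigma=0$; such states form the \emph{collision course}. Set
\[
\rho=\frac r\tau,\qquad \delta=1-\rho,\qquad q=\frac{1-\cos\sigma}{\delta}.
\]
Thus $q$ is the rate at which the reserve is being spent, divided by the constant rate that would exhaust it at $t_f$. With a prime denoting the derivative in $s=\log(t_f/\tau)$, we have
\begin{equation}\label{EQ:scaled}
\rho'=\rho-\cos\sigma,\qquad \sigma'=\frac{\sin\sigma}{\rho}-\tau u,\qquad \tau'=-\tau ,
\end{equation}
and consequently
\begin{equation}\label{EQ:q}
\frac{\delta'}{\delta}=1-q,\qquad
\frac{q'}{q}=\frac{1+\cos\sigma}{\rho}-1+q-\tau u\cot\frac\sigma2 .
\end{equation}

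Let $V(r,\sigma,\tau)$ be the minimum effort and $C(r,\sigma,\tau)$ the optimal command, that is, the initial value of the optimal control. Scaling lengths and times together gives $C=c(\rho,\sigma)/\tau$ with $c=C(\cdot,\cdot,1)$, as in \cite[Lemma 6]{Wang}.

\begin{problem}
Close the loop with an approximation of $C$. Decide whether the interceptor reaches the target exactly at $t_f$, and find the effort and the acceleration that it needs.
\end{problem}

\section{Characterizations of the Optimal Command}\label{SE:char}

This section resolves the singularity of $c$ at $\rho=1$. All of its lemmas are proved in Appendix \ref{AP:A}.

\subsection{Optimal Trajectories and Minimum Effort}

The first lemma is preparatory. It makes $C$ well defined, and it fixes the choice between the two mirror-image solutions at $\sigma=0$ and $\sigma=\pi$. The assertion that $h$ does not vanish is the look-angle condition of \cite[Lemma 1]{Wang}.

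\begin{lemma}\label{LE:basic}
For $0\le r<\tau$ and $\sigma\in[0,\pi]$, exactly one optimal trajectory has $h\ge0$ throughout, and it has $h>0$ between its endpoints. With this choice, $c/\rho$ extends continuously to $[0,1)\times[0,\pi]$. Along any trajectory with a continuous control, as long as $0<r<\tau$ and $0<\sigma<\pi$,
\begin{equation}\label{EQ:HJ}
\dot V=\tfrac12(u-C)^2-\tfrac12u^2 .
\end{equation}
\end{lemma}

\begin{lemma}\label{LE:bounds}
Set $a=1-\cos(\sigma/2)$. At every feasible state,
\[
\frac{\sigma^2}{\tau}\le 2V,\qquad \frac{E}{\tau^2}\le\frac V2,\qquad \frac{4a^2}{E}\le V .
\]
\end{lemma}

\subsection{The Command for a Small Reserve}

Let $x_1<x_2<\cdots$ be the positive roots of $\tan x=x$. For $\mu>-x_1^2$, set
\begin{equation}\label{EQ:n}
n(\mu)=\frac{\mu}{\sqrt\mu\coth\sqrt\mu-1}=3+2\sum_{j\ge1}\frac{\mu}{\mu+x_j^2}.
\end{equation}
Subscripts $\mu$ and $\tau$ will denote derivatives. The series shows that $n_{\mu\mu}<0$ and that $n_\mu$ decreases from $\infty$ to $0$. Hence we may define
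\[
N(q)=n(\mu)\quad\text{where}\quad q=1/n_\mu(\mu)\in(0,\infty),
\qquad\qquad
\kappa(q)=\frac{1+q}{2N(q)}\quad(q>2).
\]

\begin{lemma}\label{LE:N}
The function $N$ is strictly increasing, with $N(2)=0$ and $N(5)=3$. For $\mu\ne0$ we have $q=2\mu/(\mu+3N-N^2)$. The function $\kappa$ decreases strictly from $\infty$ to $1$ on $(2,5]$, and $5/6<\kappa<1$ on $(5,\infty)$.
\end{lemma}

\begin{lemma}\label{LE:limits}
The function $\gamma(q)=\sqrt{2q}\,N(q)$ extends continuously to $q=0$, with $\gamma(0)<0$. Moreover,
\begin{align}
c&=\sqrt\delta\,\big(\gamma(q)+o(1)\big) &&\text{as $\delta\to0$, uniformly for bounded $q$,}\label{EQ:inner}\\
c&=2q\tan(\sigma/4)\,\big(1+O(1/q)\big) &&\text{as $q\to\infty$, uniformly in $\sigma$.}\label{EQ:outer}
\end{align}
\end{lemma}

For $q>0$, Eq.~(\ref{EQ:inner}) says that near the collision course the FTNOG is PN with navigation gain $N(q)$. The gain depends on the direction from which $(\rho,\sigma)$ approaches $(1,0)$, as measured by the ratio of $\sigma^2$ to $\delta$.

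\subsection{Regularized Command}

Lemma \ref{LE:limits} suggests a new input $\zeta$ and an output factor $w$:
\begin{equation}\label{EQ:w}
\zeta=\frac{q}{1+q},\qquad w=2\rho\sqrt{\delta+q^2\tan^2(\sigma/4)} .
\end{equation}
The triples $(\rho,\sigma,\zeta)$ of feasible states are dense in the compact set
\[
\K=\{(\rho,\sigma,\zeta)\in[0,1]\times[0,\pi]\times[0,1]:\ (1-\rho)\zeta=(1-\zeta)(1-\cos\sigma)\}.
\]
We say that a function on $\K$ has the \emph{correct signs} if it is negative where $\zeta\le1/2$, and positive where $\sigma=\pi$ or $\zeta=1$.

\begin{lemma}\label{LE:F}
The function $F=c/w$ extends continuously to $\K$. The extension has the correct signs, and it equals $1$ where $\zeta=1$.
\end{lemma}

\section{Closed-Loop Guidance with an Inexact Command}\label{SE:loop}

The proofs for this section are collected in Appendix \ref{AP:B}.

\subsection{Smooth Networks with the Usual Inputs}

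In \cite{Wang}, a network $\mathcal N(r,\sigma,\tau)$ with hyperbolic tangent activations is trained for $\sigma\ge0$ and reflected for $\sigma<0$. The resulting law has the form
\begin{equation}\label{EQ:smooth}
u=\operatorname{sgn}(\sigma)\,\Phi(\rho,|\sigma|,\tau)/\tau,\qquad \Phi\in C^1(\mathbb R^3).
\end{equation}
Indeed, a scale factor $\lambda$ chosen at launch gives $\Phi=\lambda\tau\,\mathcal N(\lambda\rho\tau,\sigma,\lambda\tau)$. Rescaling to a reference time $T$ at every instant, as in \cite{Lu}, gives $\Phi=T\mathcal N(T\rho,\sigma,T)$.

\begin{theorem}\label{TH:smooth}
Fix $t_f>0$ and any law of the form (\ref{EQ:smooth}). For Lebesgue-almost every feasible initial state $(r_0,\sigma_0)$, one of the following happens.
\begin{itemize}
\item[(a)] \emph{Mistiming.} Before $t_f$, the interceptor reaches either the target or a state from which impact at $t_f$ is impossible.
\item[(b)] \emph{Chattering.} Before $t_f$, it reaches $\sigma=0$ or $|\sigma|=\pi$ at a point where the vector fields on both sides point strictly toward this switching surface.
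\item[(c)] \emph{Infinite effort.} The trajectory exists on $[0,t_f)$, and $J=\infty$.
\end{itemize}
\end{theorem}

The theorem does not say that the miss is large, so it is consistent with the simulations in \cite{Wang}. Nor does it follow the sliding motion that begins in case (b). It says that more data and more neurons cannot remove these three outcomes.

\subsection{Exact Interception via the Regularized Command}

Given a continuous $\Psi:\K\to\mathbb R$, consider instead the law
\begin{equation}\label{EQ:law}
u=w\,\Psi(\rho,\sigma,\zeta)/\tau ,
\end{equation}
reflected for $\sigma<0$, with $u=0$ on the collision course. A \emph{closed-loop trajectory} is any maximal solution of Eqs.~(\ref{EQ:scaled}) and (\ref{EQ:law}) in $0<\rho<1$, $0\le\sigma\le\pi$, followed by straight flight if it ends on the collision course. We do not assume that it is unique. The terminal constraint turns out to need only the correct signs.

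\begin{lemma}\label{LE:capture}
Let $\Psi$ be continuous with the correct signs. For every closed-loop trajectory from a feasible state there is $t_c\in(0,t_f]$ such that $0<r<\tau$ and $0<\sigma<\pi$ on $(0,t_c)$. As $t\uparrow t_c$, eventually $q>1$, and $\delta\to0$, $\sigma\to0$. In particular, the target is first reached exactly at $t_f$.
\end{lemma}

If $t_c<t_f$, we say that the trajectory \emph{collapses}. It still hits on time in the ideal model. But it flies the interval $[t_c,t_f]$ with no reserve, so any heading disturbance there makes it late.

\begin{theorem}\label{TH:exact}
There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\Psi$ be continuous with $\max_\K|\Psi-F|\le\varepsilon\le\varepsilon_0$. Then, for every $t_f$ and every feasible initial state, every closed-loop trajectory of the law (\ref{EQ:law}) satisfies the conclusions of Lemma \ref{LE:capture}. Its control is continuous on $[0,t_f]$ and vanishes at $t_f$, and
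\begin{equation}\label{EQ:ratio}
J\le\frac{V(r_0,\sigma_0,t_f)}{1-8\varepsilon^2}.
\end{equation}
If also $\Psi>1$ where $\zeta=1$, then no trajectory collapses.
\end{theorem}

By \cite{Hornik}, networks with one hidden layer of hyperbolic tangents are uniformly dense in the continuous functions on any compact subset of $\mathbb R^3$. Lemma \ref{LE:F} therefore provides a network $\Psi$ for every $\varepsilon>0$. The last condition of the theorem holds for any close enough approximation of $kF$ with $k$ slightly above $1$. The change to the scheme of \cite{Wang} is as follows.

\begin{center}
\fbox{\parbox{0.88\linewidth}{
\textbf{Procedure 1: Guidance with Exact Impact Time}
\begin{enumerate}
\item Convert each sample $(r,\sigma,\tau,C)$ into the input $(\rho,\sigma,\zeta)$ and the label $\tau C/w$, using Eq.~(\ref{EQ:w}).
\item Fit a network $\Psi$ whose uniform error on $\K$ is at most $\varepsilon_0$.
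\item In flight, apply Eq.~(\ref{EQ:law}).
\end{enumerate}}}
\end{center}

\subsection{Gain Margins}

We now take $u=kC$ with a constant $k>0$, which is the case $\Psi=kF$. Define
\[
k_-=\inf_{q>2}\kappa(q),\qquad k_+=\kappa(3).
\]
Lemma \ref{LE:N} gives $5/6\le k_-<1<k_+$. We write $A\asymp B$ if $A/B$ stays between two positive constants.

\begin{theorem}\label{TH:gain}
For every $k>0$, every closed-loop trajectory of $u=kC$ from a feasible state first reaches the target exactly at $t_f$. Moreover:
\begin{itemize}
\item[(i)] $J=\dfrac{k^2}{2k-1}V(r_0,\sigma_0,t_f)$ if $k>1/2$, and $J=\infty$ if $k\le1/2$.
\item[(ii)] If $k\ge1$, no trajectory collapses. If $k<k_-$, every trajectory collapses. If $k_-<k<1$, each behavior holds on a nonempty open set of initial states. At a collapse,
\begin{equation}\label{EQ:rate}
|u|\asymp(t_c-t)^{(3k-2)/(2-2k)}\qquad\text{as }t\uparrow t_c .
\end{equation}
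\item[(iii)] If $2/3\le k<k_+$, the control is bounded along each trajectory. If $k<2/3$ or $k>k_+$, it is unbounded along each trajectory.
\end{itemize}
\end{theorem}

The value $1/2$ in (i) is the counterpart of the classical margin \cite{Glad}. Since $k^2/(2k-1)=1+(k-1)^2/(2k-1)$, part (i) also shows that the order $\varepsilon^2$ in Eq.~(\ref{EQ:ratio}) is sharp. The values $1/2$ and $2/3$ occur for PN with navigation gain $3k$ as well, where $u$ is proportional to $r^{3k-2}$. The thresholds $k_-$ and $k_+$ have no counterpart for PN.

\section{Numerical Values of the Thresholds}\label{SE:num}

Table \ref{TB} lists rounded values of Eq.~(\ref{EQ:n}) and of the formula for $q$ in Lemma \ref{LE:N}. It gives $k_+\approx1.527$. Numerical minimization of $\kappa$ gives $k_-\approx0.930$, near $q=9$. No proof uses these decimals, and no closed-loop simulation is reported here.

\begin{table}[h]
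\centering
\caption{The navigation gain $N$ and the function $\kappa$.}\label{TB}
\begin{tabular}{c|cccccccc}
\hline
$\mu$ & $-\pi^2$ & $-6.642$ & $0$ & $4$ & $9$ & $16$ & $25$ & $100$\\
\hline
$q$ & $2$ & $3.000$ & $5$ & $6.099$ & $7.351$ & $8.908$ & $10.65$ & $20.25$\\
$N$ & $0$ & $1.310$ & $3$ & $3.722$ & $4.467$ & $5.329$ & $6.249$ & $11.11$\\
$\kappa$ & $\infty$ & $1.527$ & $1$ & $0.954$ & $0.935$ & $0.930$ & $0.932$ & $0.956$\\
\hline
\end{tabular}
\end{table}

The effort alone reveals little of these effects. For $k=0.9$ it is only $1.25\%$ above the minimum, yet every trajectory collapses. For $k=1.6$ it is about $16\%$ above the minimum, yet the acceleration is always unbounded.

\section{Conclusions}\label{SE:concl}

The FTNOG was studied in closed loop with an inexact command. A smooth network with the usual inputs mistimes the impact, chatters, or spends infinite effort from almost every state (cf.\ Theorem \ref{TH:smooth}). With the input $\zeta$ and the factor $w$, a uniformly accurate network is exact and near-optimal from every feasible state (cf.\ Theorem \ref{TH:exact}). The same coordinates gave the gain margins of the optimal law (cf.\ Theorem \ref{TH:gain}). We did not compute $\varepsilon_0$ or the required network size, and we did not settle part (ii) of Theorem \ref{TH:gain} at $k=k_-$ or part (iii) at $k=k_+$.

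\appendix
\section{Proofs for Section \ref{SE:char}}\label{AP:A}

\paragraph{Proof of Lemma \ref{LE:basic}.}
Scale the duration to $1$, take the initial heading to be $0$, and write $X=x+iy$.

\emph{Existence.} If $z(0)=0$, a circle is admissible. Otherwise $z(0)=(e^{i\theta_1}+e^{i\theta_2})/2$ for some pair $(\theta_1,\theta_2)$ at which this map is a local diffeomorphism. This gives a path with two straight legs. Replacing the two jumps of heading by short turns changes the map little in $C^1$, so an admissible control exists. Weak convergence of controls in $L^2$ implies uniform convergence of trajectories, so a minimizer exists.

At a minimizer, the endpoint map has derivative $v\mapsto-i\int_0^1vX\dd t$. Since $r<1$, the path does not lie on a line, so this derivative is onto. The multiplier rule gives
\begin{equation}\label{EQ:PMP}
u=p_xy-p_yx
\end{equation}
with a constant costate $p=(p_x,p_y)$, as in \cite{Wang}. Thus every optimal control is analytic, and it is not identically zero. If $h$ vanished at an interior time, replacing $(z,u)$ by $(\bar z,-u)$ from then on would give an optimal control that is not analytic. So $h$ has one strict sign between the endpoints. The sign is positive if $h(0)>0$, and it can be made positive by reflection if $h(0)=0$.

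\emph{Uniqueness.} Given two such minimizers, we average their squared ranges. Set
\[
g=\frac{g_1+g_2}{2},\qquad
h=\Big(\frac{h_1^2+h_2^2}{2}+\frac{(g_1-g_2)^2}{4}\Big)^{1/2},\qquad
u=\frac{u_1h_1+u_2h_2}{2h}.
\]
Then $\dot g=-1+uh$. Also $g^2+h^2=(r_1^2+r_2^2)/2$ has derivative $-2g$, whence $\dot h=-ug$. The boundary values are unchanged. By the Cauchy--Schwarz inequality, $u^2\le(u_1^2+u_2^2)/2$, strictly wherever $g_1\ne g_2$ and $u_1\ne0$. Optimality forces $g_1\equiv g_2$, and then $r_1\equiv r_2$, $h_1\equiv h_2$, and $u_1\equiv u_2$.

\emph{Continuity.} The implicit function theorem embeds the optimal control of a given state in a smooth family of admissible controls for nearby states and durations. Their effort $\tilde V$ is smooth and satisfies $\tilde V\ge V$, with equality at the given state. Now let a sequence of states converge to that state. Their optimal controls are bounded in $L^2$. Any weak limit is admissible, has $h\ge0$, and has effort at most $V$, so it is the optimal control. Hence $V$ is continuous and the trajectories converge uniformly. The limit path is not on a line, so Eq.~(\ref{EQ:PMP}) shows that $p$ converges too. Therefore $c/\rho=p_y\cos\sigma-p_x\sin\sigma$ is continuous up to $\rho=0$.

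\emph{The identity.} At the given state, the sensitivity formulas for Lagrange multipliers read
\[
\nabla_{(x,y,\theta)}\tilde V=-(p_x,p_y,C),\qquad \tilde V_\tau=-(p_x\cos\theta+p_y\sin\theta+C^2/2).
\]
So along a trajectory with continuous control, the continuous function $V$ is touched from above at each time by a differentiable function of slope $C^2/2-Cu$. This slope is continuous in time. After its integral is subtracted from $V$, the right Dini derivatives are nonpositive and the left ones are nonnegative. The difference is thus constant, which is Eq.~(\ref{EQ:HJ}). $\square$

\paragraph{Proof of Lemma \ref{LE:bounds}.}
Along the optimal trajectory, $-\dot\sigma\le u$, and $\sigma\to0$ at impact. Hence $\sigma^2\le(\int|u|)^2\le2\tau V$. Applying this at each later time gives $E=\int(1-\cos\sigma)\le\tau^2V/2$. Finally,
\[
4a=-\int2\sin\frac\sigma2\,\dot\sigma\dd t\le\int2\sin\frac\sigma2\,|u|\dd t\le\sqrt{2E}\sqrt{2V}.\qquad\square
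\]

\paragraph{Proof of Lemma \ref{LE:N}.}
For real $\mu$, let $U_{\tau\tau}=\mu U$ with $U(0)=0$ and $U_\tau(0)=1$. Set
\begin{equation}\label{EQ:S}
S(\tau)=\frac1\tau\int_0^\tau\xi U(\xi)\dd\xi=\frac{\tau^2}{3}\prod_{j\ge1}\Big(1+\frac{\mu\tau^2}{x_j^2}\Big).
\end{equation}
The second equality is the product formula $\sin x-x\cos x=\frac{x^3}{3}\prod(1-x^2/x_j^2)$. Direct differentiation gives $S_{\tau\tau}=(\mu+2/\tau^2)S$. For $\mu>-x_1^2$ and $0<\tau\le1$, we have $\tau U/S=1+\tau S_\tau/S=n(\mu\tau^2)$, which gives both expressions in Eq.~(\ref{EQ:n}). The equation for $S$ implies $(SS_{\tau\mu}-S_\tau S_\mu)_\tau=S^2$, and it also implies a Riccati equation for $S_\tau/S$. At $\tau=1$ these yield
\begin{equation}\label{EQ:riccati}
q=\frac1{n_\mu}=\frac{S(1)^2}{\int_0^1S^2\dd\tau},\qquad 2\mu n_\mu=\mu+3n-n^2 .
\end{equation}
Both $q$ and $N$ have positive derivatives in $\mu$. At $\mu=0$ we get $(q,N)=(5,3)$. At $\mu=-\pi^2$ we have $U(1)=0$, so $(q,N)=(2,0)$.

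Differentiating the Riccati equation gives $1+q-2N=-2\mu q_\mu/q$. Hence $\kappa>1$ for $-\pi^2<\mu<0$, and $\kappa<1$ for $\mu>0$. On $(-\pi^2,0)$ the same identity gives
\[
\kappa_\mu=\frac{\kappa B}{2Nq},\qquad B=\Big(1-\frac1\kappa\Big)\frac{q^2N}{|\mu|}-2 .
\]
The factor $q^2N/|\mu|$ has a positive derivative, so $B_\mu>0$ wherever $B\ge0$. If $B\ge0$ at some point, $\kappa$ would therefore increase from there up to $\mu=0$, where it equals $1$. This contradicts $\kappa>1$. So $\kappa_\mu<0$.

Let $\mu>0$. The function $SS_{\tau\tau}-S_\tau^2$ vanishes at $\tau=0$ and has derivative $-4S^2/\tau^3$. So $\log S$ is concave, and $S(\tau)\le S(1)e^{-(N-1)(1-\tau)}$. Eq.~(\ref{EQ:riccati}) now gives $q>2(N-1)$. Since $N>3$, we get $\kappa>1-1/(2N)>5/6$. $\square$

\paragraph{Pendulum form of the optimal trajectories.}
The next two proofs use the parameters $(\alpha,\beta)$ of \cite{Wang}. Take the trajectory of Lemma \ref{LE:basic} with duration $1$, as a function of $\tau\in[0,1]$. Rotate it so that the final heading is $0$, and write $p=\alpha(\cos\beta,\sin\beta)$ and $\psi=\beta-\theta$. Then
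\[
\psi_\tau=u,\qquad u_\tau=\alpha\sin\psi,\qquad \psi(0)=\beta,\qquad u(0)=0,\qquad u^2=2\alpha(\cos\beta-\cos\psi).
\]
Since $h>0$ for small $\tau$, we have $\alpha>0$ and may take $\beta\in(0,\pi)$. So $\psi$ oscillates in $[\beta,2\pi-\beta]$ with some period $P$. The control is positive on $(0,P/2)$ and negative on $(P/2,P)$. With $\chi=\psi-\sigma$,
\begin{equation}\label{EQ:chi}
\int_0^\tau e^{i\psi}=re^{i\chi},\qquad u=\alpha r\sin\chi,\qquad \chi_\tau=\frac{\sin\sigma}{r}.
\end{equation}
In particular $\beta<\chi<2\pi$ for $\tau>0$, wherever $r>0$. Let $\ell=\int_0^{P/2}\cos\psi$. Eq.~(\ref{EQ:chi}) gives $h(P/2)=-\ell\sin\beta$ and $h(P)=2\ell\sin\beta$. Because $h>0$ on $(0,1)$,
\begin{equation}\label{EQ:period}
P>1,\qquad\text{and}\qquad P/2>1\ \text{ if }\ \ell>0 .
\end{equation}

\paragraph{Proof of Lemma \ref{LE:limits}.}
\emph{Large $\alpha$.} Let $\eta=\alpha^{-1/2}\to0$. The ratio $P/\eta$ depends only on $\beta$, and it is bounded when $\beta$ is bounded away from $0$. So Eq.~(\ref{EQ:period}) forces $\beta\to0$. Then
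\[
\frac\ell\eta=\int_\beta^{2\pi-\beta}\frac{\cos\varphi\dd\varphi}{\sqrt{2(\cos\beta-\cos\varphi)}}\to+\infty ,
\]
so $P/2>1$. Thus $\psi$ is increasing and $0<\chi<\pi$ on $(0,1]$. The time spent where $\cos\psi<1/2$ is $O(\eta)$. Hence $\int_0^1\cos\psi\ge1/3$ for small $\eta$.

For the rest of this step, $\psi,\chi,\sigma$ outside integrals are taken at $\tau=1$. We have $\rho\cos\chi\ge1/3$ and $\rho\sin\chi=\eta^2u(1)\le\eta\psi$. So $\beta<\chi\le3\eta\psi$, and both $\beta$ and $\chi=\psi-\sigma$ are $O(\eta\sigma)$. At pendulum angle $\varphi$, the control equals $(2/\eta)(\sin(\varphi/2)+O(\beta))$. It follows that
\[
c=\frac2\eta\sin\frac\sigma2\,(1+O(\eta)).
\]
Next, $\delta=\int_0^1(1-\cos\psi)\dd\tau-\rho(1-\cos\chi)$. Using the formula for $u^2$ and $a\asymp\sigma^2$, we obtain
\[
\delta=\frac{\eta^2}{2}\int_0^1u^2\dd\tau+O(\eta^2\sigma^2)
=\eta\int_\beta^\psi\sin\frac\varphi2\dd\varphi+O(\eta^2\sigma^2)=2\eta a\,(1+O(\eta)).
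\]
Since $1-\cos\sigma=2a(1+\cos(\sigma/2))$, we get $q=\eta^{-1}(1+\cos(\sigma/2))(1+O(\eta))$. So $q\asymp\sqrt\alpha$, and Eq.~(\ref{EQ:outer}) holds for large $\alpha$. All the constants here are absolute.

\emph{Bounded $\alpha$.} Let $\delta\to0$ along a sequence with $\alpha$ bounded. Pass to a subsequence on which $\alpha\cos\beta\to\mu$ and $A=\alpha\sin\beta$ converges. We have
\[
u_{\tau\tau}=(\alpha\cos\beta-u^2/2)u,\qquad u(0)=0,\qquad u_\tau(0)=A .
\]
The limit path has $\rho=1$, so it is straight, and $A\to0$. Therefore $u/A\to U$ uniformly. By Eq.~(\ref{EQ:kin}), $g=\tau(1+O(A))$ and $h=\int_0^\tau ug$, so $\sigma/A\to S$ uniformly. Thus $S\ge0$ on $[0,1]$, and Eq.~(\ref{EQ:S}) gives $\mu\ge-x_1^2$. Since $\delta=\int_0^1(1-\cos\sigma)$,
\[
q\to\frac{S(1)^2}{\int_0^1S^2},\qquad \frac{c}{\sqrt\delta}\to\frac{U(1)}{(\frac12\int_0^1S^2)^{1/2}} .
\]
By Eq.~(\ref{EQ:riccati}), the first limit, as a function of $\mu$, is a homeomorphism from $[-x_1^2,\infty)$ onto $[0,\infty)$. The second limit is continuous in $\mu$, and it equals $\gamma$ of the first for $\mu>-x_1^2$. At $\mu=-x_1^2$ it is negative, because $U(1)=\sin x_1/x_1<0$.

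If $q$ is bounded, the first step shows that $\alpha$ is bounded, and the second step gives Eq.~(\ref{EQ:inner}). If $q\to\infty$, then $\delta\le2/q\to0$, and the second step shows that $\alpha\to\infty$. The first step then gives Eq.~(\ref{EQ:outer}). $\square$

\paragraph{Proof of Lemma \ref{LE:F}.}
For $\rho<1$, continuity follows from Lemma \ref{LE:basic}. We have $q^2\tan^2(\sigma/4)\ge q^3\delta/8$, and the two sides are asymptotically equal as $\sigma\to0$. So Eq.~(\ref{EQ:outer}) gives $F\to1$ at the points with $\zeta=1$. At a point $(1,0,\zeta)$ with $\zeta<1$, Eq.~(\ref{EQ:inner}) gives the limit $\gamma(q)/(2\sqrt{1+q^3/8})$, which is negative for $q\le1$. Thus $F$ has a limit at every point of $\K$, and it extends continuously.

It remains to check the signs for $\rho<1$, where $\zeta\le1/2$ means $\rho\le\cos\sigma$.

If $\rho=0$, then $u(1)=0$. So $P/2=1$ and $\ell=0$, which forces $\beta<\pi/2$. The extension of $c/\rho$ is $\alpha\sin(\psi(1)-\sigma)=-\alpha\sin(\beta+\sigma)$. This is negative for $\sigma\le\pi/2$ and positive at $\sigma=\pi$.

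If $\rho>0$ and $\sigma=\pi$, then $\chi(1)=\psi(1)-\pi\in(0,\pi)$, so $c>0$.

Finally, suppose that $\rho>0$ and $c\ge0$. We show that $\rho>\cos\sigma$. By Eq.~(\ref{EQ:period}), $1\le P/2$, so $\psi$ is increasing and $\chi(1)\in(0,\pi]$. Set $m=(\beta+\psi(1))/2\in(0,\pi]$, and regard $u$ as a function of $\psi$. Since $\cos(m+\varphi)\le\cos(m-\varphi)$ for $\varphi\in[0,\pi]$,
\[
\rho\sin(\chi(1)-m)=\int_0^{m-\beta}\sin\varphi\,\Big(\frac1{u(m+\varphi)}-\frac1{u(m-\varphi)}\Big)\dd\varphi\le0 .
\]
Hence $\chi(1)\le m$, so $|\psi(\tau)-\chi(1)|<\psi(1)-\chi(1)=\sigma$ for $0<\tau<1$. Therefore $\rho=\int_0^1\cos(\psi-\chi(1))>\cos\sigma$. $\square$

\section{Proofs for Section \ref{SE:loop}}\label{AP:B}

\paragraph{Proof of Theorem \ref{TH:smooth}.}
With $\tau u=\Phi(\rho,\sigma,\tau)$, Eq.~(\ref{EQ:scaled}) is an autonomous $C^1$ system on $\{\rho>0\}\subset\mathbb R^3$. Start it at $\tau=t_f$ with $(\rho,\sigma)\in D=(0,1)\times(0,\pi)$. Let $[0,s_1)$ be the maximal interval on which $(\rho,\sigma)$ stays in $D$.

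Suppose that $s_1<\infty$. Since $\rho'$ is bounded, $\rho$ has a limit. If the limit is $0$, we have (a). Otherwise the solution extends to $s_1$. If $\rho=1$ and $\sigma>0$ there, we again have (a). If $\rho<1$, $\sigma\in\{0,\pi\}$, and $\sigma'\ne0$, the reflected field on the other side has the opposite normal component, and we have (b).

The remaining endpoints lie on the planes $\sigma\in\{0,\pi\}$ and have $\sigma'=0$ or $\rho=1$. Flowing back to $\tau=t_f$ defines a $C^1$ map from an open subset of each plane to $\mathbb R^2$. Where $\sigma'=0$, the vector field is nonzero and tangent to the plane, and it lies in the kernel of the differential. By Sard's theorem, these points have a null image. The line $\rho=1$ has a null image too.

Suppose now that $s_1=\infty$ and $J<\infty$. As $r<\tau$, the trajectory reaches the target at $t_f$, so $V\le J$ along it. Lemma \ref{LE:bounds} gives $\delta\le\tau J/2$ and $\sigma^2\le2\tau J$. So the solution converges to $(1,0,0)$, which must be an equilibrium. The first row of the Jacobian there is $(1,0,0)$, so $1$ is an eigenvalue whatever $\Phi$ is.

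We use the center-stable manifold theorem \cite[Theorem III.7]{Shub}. If a $C^1$ local diffeomorphism has a fixed point with an eigenvalue of modulus greater than one, then all points whose forward orbits stay in a certain neighborhood lie on a $C^1$ disc of positive codimension. Apply this to the time-one map. The points whose solutions converge to $(1,0,0)$ then lie in countably many diffeomorphic preimages of the disc, so they form a null set in $\mathbb R^3$. If its slice at $\tau=t_f$ had positive area, the flow would give positive area to every slice with $0<\tau<t_f$. This contradicts Fubini's theorem. $\square$

\paragraph{Proof of Lemma \ref{LE:capture}.}
The vector field is continuous for $0<\rho<1$. It has $\sigma'>0$ at $\sigma=0$ and $\sigma'<0$ at $\sigma=\pi$. So solutions exist, and they satisfy $0<\sigma<\pi$ for $s>0$. Let $[0,s_c)$ be the maximal interval of one of them, and let $t_c$ correspond to $s_c$.

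While $q\le1$, that is $\rho\le\cos\sigma$, we have $u<0$ and $g>0$. So $h$ increases and $\rho$ does not, which keeps $\rho\ge h/t_f$ away from both $0$ and $1$. Also $\sigma'\ge\sin\sigma$ and $\sigma<\pi/2$. Hence the solution enters $\{q>1\}$ after a finite time. It cannot leave, since $(\rho-\cos\sigma)'=\sigma'\sin\sigma>0$ where $q=1$.

From then on $\rho$ increases. If its limit were less than $1$, then $s_c=\infty$ and $\rho''$ would be bounded, so $\rho'\to0$. The solution would converge to a point with $q=1$, where $\sigma'>0$, which is impossible. So $\delta\to0$, and Eq.~(\ref{EQ:q}) gives
\begin{equation}\label{EQ:div}
\int_0^{s_c}q\dd s=\infty .
\end{equation}
Fix $\sigma_1\in(0,\pi)$. If $\sigma\ge\sigma_1$ and $\delta$ is small, then $\zeta$ is near $1$, $\Psi$ has a positive lower bound, and $w\asymp q$. So $\sigma'\le-mq$ there, for some $m>0$. By Eq.~(\ref{EQ:div}), $\sigma$ eventually falls below $\sigma_1$ and stays below it. Thus $\sigma\to0$.

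If $s_c=\infty$, then $0<r<\tau\to0$. Otherwise the state at $t_c$ is on the collision course. In both cases the first arrival is at $t_f$. $\square$

\medskip
By Eq.~(\ref{EQ:div}), a trajectory with bounded $q$ does not collapse. We shall also use two consequences of Lemma \ref{LE:limits} and Eq.~(\ref{EQ:q}). For $u=kC$, set $f_k(q)=1+q-2kN(q)$. Then
\begin{align}
q'/q&=f_k(q)+o(1) &&\text{as $\delta\to0$, uniformly on compact subsets of $q\ge1$,}\label{EQ:q1}\\
q'/q&=(1-k)q+kq\tan^2(\sigma/4)+O(1) &&\text{for large $q$.}\label{EQ:q2}
\end{align}
The second formula uses $2\tan(\sigma/4)\cot(\sigma/2)=1-\tan^2(\sigma/4)$. By Lemma \ref{LE:N}, $f_k>0$ on $[1,2]$, and $f_k$ has the sign of $\kappa-k$ on $(2,\infty)$.

\paragraph{Proof of Theorem \ref{TH:exact}.}
By Lemma \ref{LE:F} and compactness, $\Psi$ has the correct signs if $\varepsilon_0$ is small. So Lemma \ref{LE:capture} applies. We also require $\varepsilon_0\le1/50$ and $16\varepsilon_0<\min_{[1,4]}f_1$; this minimum is positive by Lemma \ref{LE:N}.

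\emph{Effort.} Set
\[
b=\frac{2q\tan(\sigma/4)}{\tau}=\frac{4a\sin(\sigma/2)}{E},\qquad W=\frac{4a^2}{E},\qquad Y=\frac{E}{\tau^2}+\frac{\sigma^2}{\tau}.
\]
On $(0,t_c)$ we have $\dot\sigma\ge-u$ and $\dot E=-2\sin^2(\sigma/2)\ge-\sigma^2/2$. Hence
\[
\dot W=b\dot\sigma+\frac{b^2}{2}\ge\frac{b^2}{4}-u^2,\qquad
\dot Y\ge\frac{2E}{\tau^3}+\frac{\sigma^2}{2\tau^2}-\frac{2\sigma u}{\tau}\ge\frac{2E}{\tau^3}-2u^2 .
\]
It follows that $(w/\tau)^2\le b^2+4E/\tau^3\le4\dot W+2\dot Y+8u^2$. Let $J(t)$ be the effort spent by time $t<t_c$, and let $V(t)$ be the value of $V$ then. Lemma \ref{LE:bounds} gives $0\le4W+2Y\le9V$, so
\[
\int_0^t(w/\tau)^2\le9V(t)+16J(t).
\]
Since $|u-C|\le\varepsilon w/\tau$, integrating Eq.~(\ref{EQ:HJ}) gives
\[
J(t)+V(t)\le V(0)+8\varepsilon^2\big(J(t)+V(t)\big).
\]
Rearranging and letting $t\uparrow t_c$ proves Eq.~(\ref{EQ:ratio}).

\emph{Continuity of the control.} It suffices to show that $u\to0$ as $t\uparrow t_c$. For $q\ge1$ we have $\delta\le\sigma^2/2$ and $\tan(\sigma/4)\le\sigma/\pi$, so $w\le2q\sigma$ and $w\cot(\sigma/2)\le4q$. Therefore Eqs.~(\ref{EQ:q1}) and (\ref{EQ:q2}) hold with $k=1$ and an extra error of at most $4\varepsilon q$.

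Near $s_c$, the ratio $q'/q$ thus has a positive lower bound whenever $1\le q\le4$. With Eq.~(\ref{EQ:div}), this shows that eventually $q\ge4$. Since $\sigma\to0$, there is also $Q\ge12$ such that, near $s_c$, we have $q'/q\le q/6$ whenever $q\ge Q$. Set
\[
\Lambda=\log\frac{\sqrt\delta}{\tau}+\frac32\log\max\{q,Q\}.
\]
The first term has derivative $(3-q)/2$. So $\Lambda'\le-q/8$ almost everywhere near $s_c$, and $\Lambda\to-\infty$ by Eq.~(\ref{EQ:div}). Finally, $\sigma^2\asymp q\delta$ gives $|u|=O(q\sigma/\tau)=O(e^\Lambda)$.

\emph{No collapse.} As $q\to\infty$ and $\sigma\to0$, we have $w\cot(\sigma/2)/q\to1$. If $\Psi>1$ on the compact set $\{\zeta=1\}$, Eq.~(\ref{EQ:q}) gives $q'<0$ for large $q$ and small $\sigma$. So $q$ is bounded. $\square$

\paragraph{Proof of Theorem \ref{TH:gain}.}
The function $kF$ has the correct signs, so Lemma \ref{LE:capture} gives the first assertion.

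(i) Eq.~(\ref{EQ:HJ}) gives $V(t)=V(0)-(2k-1)J(t)/k^2$. If $k>1/2$, this bounds $J(t)$. Whenever $J<\infty$, the value $V(t)$ is at most the remaining effort, which tends to $0$ as $t\uparrow t_c$. This gives the formula for $k>1/2$. For $k\le1/2$ it contradicts $V(t)\ge V(0)>0$.

(ii) For $k=1$, the trajectory is optimal by (i). Its control is analytic and not identically zero, so there is no collapse. For $k>1$, Eq.~(\ref{EQ:q2}) and $\sigma\to0$ show that $q$ is bounded, so again there is no collapse.

Let $k<1$. By Eq.~(\ref{EQ:q2}), there is $Q_k$ such that $q'\ge(1-k)q^2/2$ whenever $q\ge Q_k$. So a trajectory that reaches $Q_k$ has $s_c<\infty$. In particular, all trajectories from the open set $\{q>Q_k\}$ collapse, and a trajectory collapses if and only if $q$ is unbounded.

If $k<k_-$, then $f_k>0$ on $[1,\infty)$. By Eq.~(\ref{EQ:q1}), $q$ cannot stay bounded on $[0,\infty)$, so every trajectory collapses. If $k_-<k<1$, choose $q_1>2$ with $f_k(q_1)<0$. For small $\delta_1$, we have $q'<0$ where $q=q_1$ and $\delta\le\delta_1$. The open set $\{1<q<q_1,\ \delta<\delta_1\}$ is then forward invariant, and no trajectory from it collapses.

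At a collapse, $q\to\infty$. Set $\Delta=s_c-s\asymp t_c-t$. Eq.~(\ref{EQ:q2}) gives
\begin{equation}\label{EQ:inv}
(1/q)'=-(1-k)+O(1/q+\sigma^2).
\end{equation}
So $q\sim1/((1-k)\Delta)$, and Eq.~(\ref{EQ:q}) gives $\delta=\Delta^{1/(1-k)+o(1)}$. Hence $\sigma^2\asymp q\delta=O(\Delta^m)$ for some $m\in(0,1)$. Substituting this into Eq.~(\ref{EQ:inv}) yields $q=1/((1-k)\Delta)+O(\Delta^{m-1})$. The error is integrable, so $\delta\asymp\Delta^{1/(1-k)}$. By Eq.~(\ref{EQ:outer}), $|u|\asymp q^{3/2}\sqrt\delta$, which is Eq.~(\ref{EQ:rate}).

(iii) If $k<2/3$, then $k<k_-$, and Eq.~(\ref{EQ:rate}) shows that the control is always unbounded.

Let $2/3\le k<k_+$. At a collapse the control is bounded by Eq.~(\ref{EQ:rate}), and for $k=1$ it is an optimal control. In the remaining cases $s_c=\infty$ and $q$ is bounded, so $|u|=O(\sqrt\delta/\tau)$ by Eq.~(\ref{EQ:inner}). Lemma \ref{LE:N} gives $f_k>0$ on $[1,3]$, so eventually $q\ge3$. Then $(\log(\sqrt\delta/\tau))'=(3-q)/2\le0$, and the control is bounded.

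Let $k>k_+$. Then $s_c=\infty$ and $q$ is bounded. By Lemma \ref{LE:N}, there is $q_k\in(2,3)$ such that $f_k>0$ on $[1,q_k)$ and $f_k<0$ on $(q_k,\infty)$. Eq.~(\ref{EQ:q1}) gives $q\to q_k$. Hence $u\sim k\gamma(q_k)\sqrt\delta/\tau$ with $\gamma(q_k)>0$. Since $(3-q_k)/2>0$, this tends to infinity. $\square$

\begin{thebibliography}{99}
\bibitem{Jeon} I.-S. Jeon, J.-I. Lee, and M.-J. Tahk. Impact-time-control guidance law for anti-ship missiles. \emph{IEEE Trans. Control Syst. Technol.}, 14(2):260--266, 2006.
\bibitem{Cho} N. Cho and Y. Kim. Modified pure proportional navigation guidance law for impact time control. \emph{J. Guid. Control Dyn.}, 39(4), 2016.
\bibitem{Saleem} A. Saleem and A. Ratnoo. Lyapunov-based guidance law for impact time control and simultaneous arrival. \emph{J. Guid. Control Dyn.}, 39(1):164--173, 2016.
\bibitem{Tsalik} R. Tsalik and T. Shima. Circular impact-time guidance. \emph{J. Guid. Control Dyn.}, 42(8), 2019.
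\bibitem{Merkulov} G. Merkulov, M. Weiss, and T. Shima. Minimum-effort impact-time control guidance using quadratic kinematics approximation. \emph{J. Guid. Control Dyn.}, 45(2), 2022.
\bibitem{Wang} K. Wang, Z. Chen, H. Wang, and J. Li. Nonlinear optimal guidance for fixed-time impact on a stationary target. arXiv:2201.02021, 2022.
\bibitem{Wu} F. Wu, Z. Chen, X. Shao, and K. Wang. Nonlinear optimal guidance with constraints on impact time and impact angle. arXiv:2406.04707, 2024.
\bibitem{Lu} F. Lu, Z. Chen, and K. Wang. Nonlinear optimal guidance for impact-time control with field-of-view constraints. arXiv:2503.15362, 2025.
\bibitem{HWang} H. Wang and Z. Chen. Nonlinear optimal guidance for intercepting moving targets. arXiv:2504.07430, 2025.
\bibitem{Hornik} K. Hornik, M. Stinchcombe, and H. White. Multilayer feedforward networks are universal approximators. \emph{Neural Networks}, 2(5):359--366, 1989.
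\bibitem{NGK} T. Nakamura-Zimmerer, Q. Gong, and W. Kang. Neural network optimal feedback control with guaranteed local stability. arXiv:2205.00394, 2022.
\bibitem{ZWang} Z. Wang. Optimality-informed neural networks for lunar landing trajectory optimization. arXiv:2607.02741, 2026.
\bibitem{Glad} S. T. Glad. On the gain margin of nonlinear and optimal regulators. \emph{IEEE Trans. Automat. Control}, 29(7), 1984.
\bibitem{Brockett} R. W. Brockett. Asymptotic stability and feedback stabilization. In \emph{Differential Geometric Control Theory}. Birkh\"auser, 1983.
\bibitem{Kawski} M. Kawski. Stabilization of nonlinear systems in the plane. \emph{Systems Control Lett.}, 12(2), 1989.
\bibitem{Astolfi} A. Astolfi. Discontinuous control of nonholonomic systems. \emph{Systems Control Lett.}, 27(1), 1996.
\bibitem{Lee} J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. In \emph{Conference on Learning Theory}, 2016.
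\bibitem{Miura} T. Miura. Elastic curves and phase transitions. \emph{Math. Ann.}, 376, 2020.
\bibitem{Shub} M. Shub. \emph{Global Stability of Dynamical Systems}. Springer, 1987.
\end{thebibliography}

\end{document}
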